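# Stackelberg–Minimax Learning Converges at Degenerate Equilibria, with Sharp Learning-Rate Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the adversarial actor–critic algorithm MAGICS requires an equilibrium with nonsingular Hessians and a critic that learns infinitely more slowly than the actors. The first requirement fails whenever a network has redundant parameters. We remove both. The critic may be at an arbitrary local minimum of an analytic loss, the actors may have a manifold of minimax solutions, and all learning rates may be proportional. We prove that the parameters of all three players converge locally to a single equilibrium, with a rate. The same holds for a variant that inverts no matrix. For critic and actor learning rates of order $k^{-a}$ and $k^{-b}$, with $0<b\le a\le1$, the guarantee holds exactly when $a+b>1$ if the actors' solution is isolated, and exactly when $b>1/2$ otherwise.

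## 1 Introduction

Adversarial reinforcement learning (RL) trains a robot's safety controller against a learned disturbance, while a learned critic scores their play. Since the three networks chase one another, training need not settle. Wang, Hu, Nguyen and Fisac [22] addressed this with MAGICS, in which the critic leads a Stackelberg game and the actors run gradient descent-ascent. Their main result, [22, Theorem 2], asserts local convergence to a differential Stackelberg equilibrium (DSE) when the ratio of the critic's learning rate to the actors' tends to zero.

A DSE is isolated, and overparameterized networks do not have isolated solutions. Without isolation, nothing restores the parameters in the flat directions. Fluctuations of the actors then bias the critic, and the critic drags the actors along their solution set. The critic's path can have infinite length, so even convergence of the critic would not imply convergence of the actors.

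**Statement of Contributions.** We prove convergence at a class of equilibria that contains every DSE of a smooth game (Theorem 1), and we show that our conditions on the learning-rate exponents are necessary (Proposition 1).

| | Wang et al. [22] | This paper |
|---|---|---|
| Critic's reduced Hessian | positive definite | any rank, including zero |
| Actors' Hessian | invertible | may be singular |
| Critic-to-actor rate ratio | tends to zero | may be constant |
| Actor rates | square summable | need not be, if the actors' solution is isolated |
| Matrix inversion | required | optional |
| Rate of convergence | none | a power of the summed learning rates |

In exchange, we use power-law schedules and assume that the noise has finite moments of all orders.

## 2 Related Work

**Learning in Stackelberg Games.** Fiez et al. [10] analyzed implicit-gradient dynamics near a DSE, and Zheng et al. [24] applied them to actor–critic methods. Descent-ascent with a fast follower is stable at strict local minimax points [13, 11], with tight local rates given in [16]. Chae et al. [2] study the stability of two-player extragradient at non-strict points.

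Our Lemma 2 adapts the eigenvalue argument of [13, 11]. The rest of the proof cannot rest on linear stability, because the critic's linearization may vanish.

**Bilevel Stochastic Approximation.** Single-timescale analyses [20, 12] give convergence under strong monotonicity, and stationarity bounds for a nonconvex leader. Dagréou et al. [5] replace matrix inversion by an auxiliary iterate. Manifolds of lower-level solutions are treated by Arbel and Mairal [1] and by Masiha et al. [17].

We borrow the auxiliary iterate from [5] and the parametric Morse–Bott condition from [1]. Our conclusion is convergence of the stochastic iterates themselves, with a minimax lower level.

**Convergence without Isolated Solutions.** Tadić [21] and Dereich and Kassing [6] use the Łojasiewicz inequality for a single gradient or gradient-like recursion. They need step exponents above $3/4$ and $2/3$, respectively. Lai and Song [15] and Chzhen and Schechtman [4] use stratifications to prove convergence of subgradient sequences with steps $1/k$.

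Like the last two works, we use more geometry than a gradient inequality. Our vector fields are modeled on those of Lipschitz stratification theory [19], but we construct them from a selection theorem [9]. We know of no earlier iterate-convergence theorem for stochastic Stackelberg–minimax dynamics in which all three players are degenerate.

## 3 Preliminaries and Problem Formulation

**Notation.** The critic has parameters $\omega\in\mathbb R^n$ and minimizes $L(\omega,y)$. The actors have parameters $y=(\theta,\psi)$. The controller $\theta$ maximizes $J(\omega,y)$ and the disturbance $\psi$ minimizes it. Both functions are $C^\infty$. Subscripts on $J$ denote Hessian blocks, $H=J_{yy}$, and $\dagger$ is the pseudoinverse. Positive constants $c,C$ may change from line to line.

**Degenerate Equilibria.** Let $\mathcal R=\{\nabla_yJ=0\}$, with fibers $\mathcal R_\omega$.

**Definition 1 (Tame Stackelberg Equilibrium).** Let $(\omega^*,y^*)\in\mathcal R$ and $m=\dim\ker H(\omega^*,y^*)$. The point is a *tame Stackelberg equilibrium* (TSE) if the following hold in a neighborhood of it.

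- (E1) $\mathcal R$ is a smooth manifold of dimension $n+m$ whose projection to $\omega$ is a submersion.
- (E2) On $\mathcal R$, we have $J_{\psi\psi}\succeq0$, $\ker J_{\psi\psi}\subseteq\ker J_{\theta\psi}$, and $S:=J_{\theta\theta}-J_{\theta\psi}J_{\psi\psi}^\dagger J_{\psi\theta}\preceq0$.
- (E3) On $\mathcal R$, we have $L=\Phi(\omega)$, where $\Phi$ has a local minimum at $\omega^*$ and is real-analytic in some smooth local coordinates.

At a DSE we have $J_{\psi\psi}\succ0$, $S\prec0$ and $\nabla^2\Phi\succ0$. The implicit function theorem and the Morse lemma show that every DSE is a TSE with $m=0$. Definition 1 imposes no nondegeneracy on $\Phi$, whose minimizers may form a singular set.

**Lemma 1 (The Actors Play Minimax).** *Near a TSE, each $y\in\mathcal R_\omega$ satisfies $\ker H=T_y\mathcal R_\omega$. It is a local minimax point of $J(\omega,\cdot)$ in the sense of [13], with the controller leading.*

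*Proof.* The kernel contains the $m$-dimensional tangent space, and it has dimension at most $m$ by semicontinuity. Hence the two agree, and $H$ has constant inertia on $\mathcal R$. By (E2), $H$ is congruent to $\operatorname{diag}(S,J_{\psi\psi})$, so $J_{\psi\psi}$ has constant rank.

The differential of the projection $\mathcal R_\omega\to\theta$ has kernel $\{0\}\times\ker J_{\psi\psi}$. By the constant rank theorem, $J(\omega,\theta,\cdot)$ has a manifold of critical points of dimension $\dim\ker J_{\psi\psi}$ through $\psi$. By the Morse–Bott lemma, $\psi$ is a local minimizer.

Next minimize $J(\omega,\theta',\cdot)$ locally over $\psi+\operatorname{Im}J_{\psi\psi}$. The value is a smooth function of $\theta'$ with Hessian $S$ at $\theta$. The fiber $\mathcal R_\omega$ meets this affine constraint transversally, which gives the value function a manifold of critical points of dimension $\dim\ker S$. So $\theta$ is a local maximizer of it. ∎

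**Tame Geometry.** "Definable" means globally subanalytic. This class contains analytic functions restricted to closed balls and is closed under first-order definitions. We use the following standard facts [7, 8, 18].

- (O1) A definable family of nonempty sets has a definable selection.
- (O2) In a definable family of functions of one variable, each member is $C^1$ and monotone between a uniformly bounded number of breakpoints.
- (O3) In a definable family of sets, the number of connected components is uniformly bounded. Any two points of a component are joined within it by a continuous path from one fixed definable family.
- (O4) In a definable family of functions of $\ell>0$, each member $g$ either vanishes near $0$, or satisfies $g(\ell)/\ell^q\to c'\ne0$ and $\ell g'(\ell)/g(\ell)\to q$ as $\ell\downarrow0$. Only finitely many exponents $q$ occur.

We also use the finiteness principle of Fefferman and Shvartsman [9, Theorem 1.1].

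- (FS) Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points admits a selection with Lipschitz constant $\Theta$, then the whole space admits one with Lipschitz constant $C_d\Theta$.

## 4 Approach: Pathwise Analysis of Stackelberg–Minimax Learning

**The Learning Dynamics.** Let $\Gamma=\operatorname{diag}(-\mathrm{Id},\tau\,\mathrm{Id})$, where $\tau$ is the ratio of the disturbance's learning rate to the controller's. We study

$$\omega_{k+1}=\omega_k-\alpha_k\big(D(\omega_k,Y_k)+\xi_k^c\big),\qquad Y_{k+1}=Y_k-\beta_k\big(g(\omega_{k+1},Y_k)+\xi^a_k\big)\tag{1}$$

in two versions.

*MAGICS.* Here $Y=y$, $g=\Gamma\nabla_yJ$ and $D=\nabla_\omega L-J_{\omega y}H^+\nabla_yL$. The matrix $H^+$ inverts the eigenvalues of $H$ whose modulus exceeds a cutoff and discards the others. The cutoff is any positive number below the moduli of the nonzero eigenvalues of $H(\omega^*,y^*)$, so $H^+$ is smooth near the equilibrium. If $m=0$, then $H^+=H^{-1}$ there, and (1) is the recursion analyzed in [22].

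*Inverse-free MAGICS.* Here $Y=(y,\zeta)$, and

$$g=\big(\Gamma\nabla_yJ,\ \Gamma(H\zeta-\nabla_yL)\big),\qquad D=\nabla_\omega L-J_{\omega y}\zeta .$$

Unbiased gradients and Hessian-vector products give unbiased updates in this version. Inverting a sampled Hessian generally does not.

We put $Y^*=y^*$ in the first version and $Y^*=(y^*,H^\dagger\nabla_yL)$, evaluated at the equilibrium, in the second.

**Assumption 1.**

- (a) $\alpha_k=\bar\alpha k^{-a}$ and $\beta_k=\bar\beta k^{-b}$, where $\bar\alpha,\bar\beta>0$ and $0<b\le a\le1$.
- (b) If $m=0$, then $a+b>1$. If $m>0$, then $b>1/2$.
- (c) The iterates are adapted to a filtration $(\mathcal F_k)$. Whenever $(\omega_k,Y_k)$ lies in a fixed neighborhood of $(\omega^*,Y^*)$, the noise $\xi_k=(\xi^c_k,\xi^a_k)$ satisfies $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\mathbb E[|\xi_k|^q\mid\mathcal F_k]\le C_q$ for every $q\ge2$.

Parts (a) and (b) admit every power-law schedule allowed in [22].

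**Lemma 2 (Stability of the Actors).** *At a TSE there is $\tau^*$ such that, for $\tau>\tau^*$, the following hold near $(\omega^*,Y^*)$. Put $m'=m$ in the first version and $m'=2m$ in the second.*

- *(a) $\mathcal M=\{g=0\}$ is a manifold of dimension $n+m'$ that projects submersively to $\omega$, and $D=\nabla\Phi$ on $\mathcal M$.*
- *(b) $\nabla_Yg(\omega^*,Y^*)$ has the eigenvalue zero with algebraic multiplicity $m'$. Its other eigenvalues have positive real part.*

*Proof.* Vectors $(\dot\omega,\dot y)$ tangent to $\mathcal R$ satisfy

$$J_{y\omega}\dot\omega+H\dot y=0,\qquad \nabla\Phi\cdot\dot\omega=\nabla_\omega L\cdot\dot\omega+\nabla_yL\cdot\dot y.$$

Taking $\dot\omega=0$ gives $\nabla_yL\perp\ker H$. So the solutions of $H\zeta=\nabla_yL$ form an affine bundle of rank $m$ over $\mathcal R$, and $H^+\nabla_yL$ is one of them. For any solution, $\nabla_yL\cdot\dot y=-\zeta\cdot J_{y\omega}\dot\omega$. This proves (a).

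For (b), the directions in $\ker J_{\psi\psi}$ give zero rows and columns of $\Gamma H$. Delete them, so that $J_{\psi\psi}\succ0$. As $\tau\to\infty$, the matrix $\Gamma H/\tau$ tends to a block triangular matrix with diagonal blocks $0$ and $J_{\psi\psi}$. This accounts for $\operatorname{rank}J_{\psi\psi}$ eigenvalues of order $\tau$ with positive real part. The others tend to the eigenvalues of $-S$, because

$$\det(\Gamma H-s)/\det(\tau J_{\psi\psi}-s)\to\det(-S-s)$$

locally uniformly in $s\in\mathbb C$. Hence $\operatorname{rank}H$ eigenvalues have positive real part for large $\tau$, and the rest are zero. In the second version, $\nabla_Yg$ is block triangular with two diagonal blocks $\Gamma H$. ∎

**Vector Fields Adapted to the Loss.** In Lemmas 3–7, $f$ is analytic near a closed ball $\mathcal B\subset\mathbb R^d$, and $\min_{\mathcal B}f=0$. We first measure the cost of extending a vector to a Lipschitz field that respects the levels of $f$.

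**Lemma 3 (Adapted Norms).** *There are a definable family of norms $\|\cdot\|_{p,h}$, for $p\in\mathcal B$ and $h\in(0,1)$, and bounded definable functions $G_1,\dots,G_N$ of $(p,h)$, with the following properties.*

*(a) For each $e\in\mathbb R^d$ there is $v:\mathcal B\to\mathbb R^d$ with $v(p)=e$, $|v|\le C\|e\|_{p,h}$, and*

$$|v(x)-v(x')|\le C\|e\|_{p,h}(|x-x'|+h),$$
$$|v(x)\cdot\nabla f(x)-e\cdot\nabla f(p)|\le\|e\|_{p,h}(|f(x)-f(p)|+h).$$

*(b) Along any definable curve $\sigma\mapsto(p,h)$, for all but finitely many $\sigma$,*

$$\|p'\|_{p,h}\le2\sum_{i}\frac{|\frac{d}{d\sigma}G_i(p,h)|}{\sqrt{G_i(p,h)^2+h^2}}.$$

*Proof.* Put $x_0=p$ and consider configurations $\mathbf x=(x_1,\dots,x_{2^d})$ in $\mathcal B$. Let $F_l(p,\mathbf x)$ list the coordinates of $p$, the coordinates of all differences $x_i-x_j$ with $0\le i<j\le 2^d$, and the numbers $f(x_i)-f(p)$. Define

$$\|e\|_{p,h,\mathbf x}^2=\min_{v_1,\dots,v_{2^d}}\sum_l\frac{\big(dF_l[e,v_1,\dots,v_{2^d}]\big)^2}{F_l^2+h^2},\qquad \|e\|_{p,h}=\sup_{\mathbf x}\|e\|_{p,h,\mathbf x}.$$

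These are definable norms, and they lie between $c|e|$ and $C|e|/h$.

(a) Let $\Theta=\|e\|_{p,h}$ and $v_0=e$. For every configuration, the minimizing vectors satisfy

$$|v_i-v_j|\le\Theta(|x_i-x_j|+h),\qquad |v_i\cdot\nabla f(x_i)-e\cdot\nabla f(p)|\le\Theta(|f(x_i)-f(p)|+h).$$

Assign $\{e\}$ to $p$. To $x\neq p$, assign the set of vectors within $\Theta(|x-p|+h)$ of $e$ that satisfy the second inequality at $x$. Now apply (FS), with distance $|x-x'|+h$ between distinct points.

(b) Let $\Xi$ be the union over $\mathbf x$ of the dual unit balls of the norms $\|\cdot\|_{p,h,\mathbf x}$. Choose $d$ elements of $\Xi$ whose determinant has at least half the supremal modulus, together with corresponding configurations $\mathbf x^1,\dots,\mathbf x^d$. By Cramer's rule, every element of $\Xi$ is a combination of these $d$ elements with coefficients of modulus at most 2. Hence

$$\|e\|_{p,h}\le2\sum_j\|e\|_{p,h,\mathbf x^j}.$$

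By (O1), the $\mathbf x^j$ can be chosen definably in $(p,h)$. Let the $G_i$ list the functions $F_l(p,\mathbf x^j(p,h))$. Along a curve, use the derivative of $\mathbf x^j$ as a competitor in the minimum. This gives (b). ∎

From now on $\lambda=\log(1/h)$ and $\Lambda=\lambda^{4d+4}$. For fixed $h$, the terms in (b) are the absolute derivatives of $\operatorname{arsinh}(G_i/h)$. By (O2), for small $h$, paths in a fixed definable family therefore satisfy

$$\int\|p'\|_{p,h}\le C\max_i\operatorname{osc}\operatorname{arsinh}(G_i/h)\le C\lambda,\tag{2}$$

where the oscillation is taken along the path.

The next lemma follows Kurdyka's proof of the gradient inequality [14].

**Lemma 4 (Adapted Gradient Inequality).** *There are $c_0>0$ and $\vartheta\in(1/2,1)$ such that, whenever $\ell=f(p)\in(0,c_0]$ and $h\in(0,1)$, some $e$ satisfies*

$$e\cdot\nabla f(p)=1,\qquad\|e\|_{p,h}\le C/\ell,\qquad|e|\le3\ell^{-\vartheta}.$$

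*Proof.* We may assume $f\not\equiv0$. Let $W_\Theta(p,h)\in(0,\infty]$ be the infimum of $|e|$ subject to $e\cdot\nabla f(p)=1$ and $\|e\|_{p,h}\le\Theta/f(p)$. Let $\bar W_\Theta(\ell)$ be the smaller of $1/\ell$ and $\sup\{W_\Theta(p,h):f(p)=\ell,\ 0<h<1\}$.

Choose $(p,h)$ definably in $(\ell,\Theta)$, with $f(p)=\ell$ and $W_\Theta(p,h)\ge\bar W_\Theta(\ell)/2$. By Lemma 3(b) and (O4), there is a constant $\Theta_0$ such that, for each $\Theta$, we have $\|\partial_\ell p\|_{p,h}\le\Theta_0/\ell$ for all sufficiently small $\ell$.

Take $\Theta=\Theta_0$. Then $e=\partial_\ell p$ is admissible. The bounded definable curve $p$ has a limit at $0$. Applying (O4) to the coordinates of $p-p(0^+)$ gives $|\partial_\ell p|\le\ell^{-\vartheta}$ for some $\vartheta\in(1/2,1)$ and all small $\ell$. Thus $\bar W_{\Theta_0}(\ell)\le2\ell^{-\vartheta}<1/\ell$ for small $\ell$, which proves the lemma. ∎

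**Perturbed Descent Paths.** We will show that, in suitable coordinates, the slow part of (1) is a path of the following kind. The matrix $P$ records the interaction between the players and need not be symmetric. Fix a constant $C_0$.

**Definition 2 ($h$-Path).** A continuous map $X$ from a compact interval to $\mathcal B$ is an *$h$-path* if there is a matrix function $P$ such that, for all $s\le u$,

$$\Big|X_u-X_s+\int_s^uP_r\nabla f(X_r)\,dr\Big|\le\sqrt{h(u-s)},$$
$$\|P_s-\mathrm{Id}\|\le\tfrac12,\qquad\|P_u-P_s\|\le C_0\big(|X_u-X_s|+\sqrt{h(u-s)}\big).$$

For $I=[s,u]$, write $X_I=X_u-X_s$, $K_I=\int_I\nabla f(X_r)\,dr$, and

$$\delta(I)=\sqrt{h|I|}+\sup_{I'\subseteq I}\big(|X_{I'}|+|K_{I'}|\big)\sqrt{|I|/|I'|},$$

where the supremum is over subintervals. Then $\operatorname{diam}X(I)\le\delta(I)\le C|I|+2\sqrt{h|I|}$. In Lemmas 5 and 6, $X$ is an $h$-path and $h$ is sufficiently small in terms of $f$, $\mathcal B$ and $C_0$.

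**Lemma 5 (Freezing Coefficients).** *Let $I=[s,u]$ and $\delta=\delta(I)\le1$.*

- *(a) $|X_I+P_sK_I|\le\sqrt{h|I|}+C\lambda\delta^2$.*
- *(b) Suppose that a field $v$ on $X(I)$ satisfies $|v|\le1$, $|v(x)-v(x')|\le|x-x'|+h$ and $|v\cdot\nabla f-\gamma|\le\eta$, for some numbers $\gamma,\eta$. Then $\big|v(X_s)\cdot K_I-\gamma|I|\big|\le\eta|I|+C\lambda\delta^2$.*

*Proof.* We use the dyadic form of Young's argument [23]. Let $Z_r$ be $P_r$ or $v(X_r)^\top$. Let $\Sigma_j=\sum Z_{\min I'}K_{I'}$, summed over the $2^j$ equal subintervals $I'$ of $I$.

On each $I'$, the oscillation of $Z$ is at most $C(2^{-j/2}\delta+h)$, and $|K_{I'}|\le\min(2^{-j/2}\delta,C|I'|)$. Hence $|\Sigma_{j+1}-\Sigma_j|\le C(\delta^2+h|I|)\le C\delta^2$.

At $j=\lceil3\lambda\rceil$ we have $2^{-j/2}\le h$. So $\Sigma_j$ is within $Ch|I|$ of $\int_IP_r\nabla f(X_r)\,dr$ in case (a), and of $\sum|I'|\,(v\cdot\nabla f)(X_{\min I'})$ in case (b). Summing the differences gives both claims. ∎

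The central estimate says that a path confined between two nearby levels of $f$ moves at most diffusively.

**Lemma 6 (Diffusive Bound).** *Let $\eta\ge h$ and $\eta|I|\le\lambda^{-6}\Lambda^{-2}$. If $f(X)$ oscillates by at most $\eta$ on $I$, then $\delta(I)\le\Lambda\sqrt{\eta|I|}$.*

*Proof.* The claim is immediate if $|I|\le h$. If it holds for both halves of $I$, then $\delta(I)\le2\Lambda\sqrt{\eta|I|}$. By induction on the number of halvings, we may therefore assume $\delta(I)\le2\lambda^{-3}$.

Let $\mathcal S=\{x\in\mathcal B:f_0\le f(x)\le f_0+\eta\}$ be a slab containing $X(I)$. Let $\mathcal V$ be the set of fields on $\mathcal S$ with

$$|v|\le1,\qquad|v(x)-v(x')|\le|x-x'|+h,\qquad|v\cdot\nabla f|\le\eta.$$

For a matrix $V$, put $\sigma_{\min}(V)=\min_{|q|=1}|Vq|$. Let $\varrho_j(x)$ be the supremum of $\sigma_{\min}(V(x))$ over matrix fields $V$ with $j$ columns from $\mathcal V$. Put $\varrho_0=\infty$, and note that $\varrho_{d+1}=0$. We prove the following statement by downward induction on $j$.

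> $(*_j)$ If $I_1\subseteq I$ and $\varrho_j>\lambda^2\operatorname{diam}X(I_1)$ at some point of $X(I_1)$, then $\delta(I_1)\le\lambda^{4(d+1-j)}\sqrt{\eta|I_1|}$.

Statement $(*_{d+1})$ is vacuous, and $(*_0)$ gives the lemma. Suppose that $(*_{j+1})$ holds and that $I_1$ violates $(*_j)$.

*Step 1: an extremal interval.* Choose $I_2=[s,u]\subseteq I_1$ that nearly attains the supremum in $\delta(I_1)$. Put $\delta=\delta(I_1)\sqrt{|I_2|/|I_1|}$. Then

$$\delta(I_2)\le\delta\le2\lambda^{-3},\qquad|X_{I_2}|+|K_{I_2}|\ge\delta/2,\qquad\delta>\lambda^{4(d+1-j)}\sqrt{\eta|I_2|}.\tag{3}$$

Lemma 5(a) gives $|X_{I_2}+P_sK_{I_2}|\le C\delta/\lambda^2$. Since $\|P_s-\mathrm{Id}\|\le1/2$, it follows that

$$|X_{I_2}|\ge c\delta,\qquad|K_{I_2}|\ge c\delta,\qquad-X_{I_2}\cdot K_{I_2}\ge c\delta^2.\tag{4}$$

Also $c\delta\le C|I_2|\le C\lambda^{-8}\delta^2/h$, so $h\le\delta$.

*Step 2: the force is nearly orthogonal to $j$ directions.* The hypothesis of $(*_j)$ and the Lipschitz bound give a matrix field $V$ with $j$ columns from $\mathcal V$ and $\sigma_{\min}(V)\ge r:=c\lambda^2\delta$ on all of $X(I_1)$. Let $\Pi$ be the orthogonal projection onto $\operatorname{Im}V(X_s)$, with $\Pi=0$ if $j=0$. Applying Lemma 5(b) to each column gives

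$$|\Pi K_{I_2}|\le C\lambda\delta^2/r\le C\delta/\lambda.\tag{5}$$

*Step 3: there is a further direction.* We claim that $\varrho_{j+1}>\delta/\lambda^2$ somewhere on $X(I_2)$. Suppose not, and take $p\in X(I_2)$ and $v\in\mathcal V$.

Some unit vector $(q,q_0)$ then satisfies $|V(p)q+q_0v(p)|\le\delta/\lambda^2\le r/2$. Hence $|q|\le\frac12+|q_0||v(p)|/r$. Since $|q|+|q_0|\ge1$, we obtain $1/|q_0|\le2(1+|v(p)|/r)$. Therefore

$$\operatorname{dist}\big(v(p),\operatorname{Im}V(p)\big)\le2\lambda^{-2}\delta\,(1+|v(p)|/r).$$

Put $N_p(e)=\|e\|_{p,h}+|e\cdot\nabla f(p)|/\eta$. By Lemma 3(a), for any $e\ne0$ we can choose $v\in\mathcal V$ with $v(p)=e/(CN_p(e))$. Moreover, $\|V(p)-V(X_s)\|/r\le C\lambda^{-2}$. Thus

$$|(\mathrm{Id}-\Pi)e|\le C\lambda^{-2}\big(\delta N_p(e)+|e|\big)\quad\text{for all }e\in\mathbb R^d.\tag{6}$$

Consider the set of points $p\in\mathcal S$ that satisfy (6) and $|p-X_s|\le\delta$. It belongs to a fixed definable family, whose parameters are $\Pi$, $X_s$ and the scalars above. It contains the connected set $X(I_2)$. By (O3), we can join $X_s$ to $X_u$ within it by a path $p$ from a fixed definable family.

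By (O2), $\int|p'|\le C\delta$ and $\int|p'\cdot\nabla f(p)|\le C\eta$. Together with (2), this gives $\int N_p(p')\le C\lambda$. Integrating (6) with $e=p'$ yields $|(\mathrm{Id}-\Pi)X_{I_2}|\le C\delta/\lambda$. With (5), we get $|X_{I_2}\cdot K_{I_2}|\le C\delta^2/\lambda$. This contradicts (4) and proves the claim.

*Step 4: induction.* Choose an interval $I_3\subseteq I_2$ that contains a time at which $\varrho_{j+1}(X)>\delta/\lambda^2$ and has $\operatorname{diam}X(I_3)=\delta/\lambda^4$. This is possible by continuity and (4). Statement $(*_{j+1})$ gives

$$\delta/\lambda^4\le\delta(I_3)\le\lambda^{4(d-j)}\sqrt{\eta|I_2|},$$

which contradicts (3). ∎

**Lemma 7 (Descent and Confinement).** *Fix $\kappa\in(0,1)$ with $(1+\kappa)(2\vartheta-1)<1$. Let $t$ be sufficiently large, and put $h=t^{-1-3\kappa/2}$ and $\ell=t^{-1-\kappa}$. Every $h$-path on an interval $I_0$ with $|I_0|\le t$ has the following properties.*

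- *(a) $f(X_u)\le f(X_s)+\ell/2$ for all $s\le u$.*
- *(b) If $|I_0|=t/2$ and $f(X)\le c_0$ on $I_0$, then $f(X)\le\ell/2$ somewhere on $I_0$.*
- *(c) If $f(X)\le4\ell$ on $I_0$, then $\operatorname{diam}X(I_0)\le t^{-\kappa/3}$.*

*Proof.* Since $\lambda\asymp\log t$, Lemma 6 applies to every $\eta\in[h,4\ell]$. This gives (c).

Suppose that $X(I)$ lies in a slab of such a height $\eta$. Let $p$ be a point of that slab within $\delta(I)$ of $X_{\min I}$. For every subinterval $I'\subseteq I$ and every $e$,

$$\big|e\cdot K_{I'}-|I'|\,e\cdot\nabla f(p)\big|\le C\|e\|_{p,h}\,\lambda\Lambda^2\eta|I|.\tag{7}$$

To see this, apply Lemma 5(b) to the field $v$ of Lemma 3(a), divided by $C\|e\|_{p,h}$. Replacing $v(X_{\min I'})$ by $e$ costs at most $C\|e\|_{p,h}(\delta(I)^2+h|I|)$. Then bound $\delta(I)$ by Lemma 6.

(a) We prove the stronger bound with $\eta_0=t^{-1-5\kappa/4}$ in place of $\ell/2$. Let $M=\lambda^3\Lambda^2$. Color each $p\in\mathcal B$ by the integer parts of the numbers $M\operatorname{arsinh}(G_i(p,h)/h)$. There are $\lambda^{O(1)}$ colors. A color class is given by interval constraints on the $G_i$. By (O3), its intersection with a ball and a slab has at most $n_0$ components, where $n_0$ is a constant.

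Call $I$ an *ascent of height $\eta$* if, on $I$, the value $f(X)$ goes from some $f_0$ to $f_0+\eta$ and stays between these levels.

*Claim.* An ascent $I$ of height $\eta\in[\lambda^2h,\eta_0]$ contains an ascent of height $\eta/(4n_0)$ that either visits at most half as many colors or has length at most $|I|/\lambda$.

Suppose not. Cut the slab into $4n_0$ equal layers. Using first hitting times of their upper boundaries, choose successive ascents through the $2n_0$ odd-numbered layers. Each visits more than half of the colors of $I$, so some color is visited by more than $n_0$ of them.

Intersect this color class with the slab and with the closed ball of radius $\delta(I)$ about $X_{\min I}$. Two different ascents contain times $s<u$ for which $X_s$ and $X_u$ lie in the same component of this intersection. Then $f(X_u)-f(X_s)\ge\eta/(4n_0)$. So $I'=[s,u]$ contains an ascent of height $\eta/(4n_0)$, and hence $|I'|>|I|/\lambda$.

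Join $X_s$ to $X_u$ by a path $p$ as in (O3). By (2), $\int\|p'\|_{p,h}\le C/M$. Integrating (7) with $e=p'$ gives

$$\frac{\eta|I|}{4n_0\lambda}\le|I'|\big(f(X_u)-f(X_s)\big)\le X_{I'}\cdot K_{I'}+C\lambda^{-2}\eta|I|.$$

On the other hand, $\|P_s-\mathrm{Id}\|\le1/2$ and Lemmas 5(a) and 6 give

$$X_{I'}\cdot K_{I'}\le\tfrac12|X_{I'}+P_sK_{I'}|^2\le h|I|+C\lambda^2\delta(I)^4\le C\lambda^{-2}\eta|I|.$$

These bounds are incompatible for large $t$, which proves the claim.

If $f(X)$ rose by $\eta_0$, there would be an ascent of that height, and we could iterate the claim. The first alternative can occur only $O(\log\lambda)$ times. An ascent of height at least $\lambda^2h$ has length at least $h$, so the second can occur only $O(\lambda/\log\lambda)$ times. But after any $O(\lambda/\log\lambda)$ steps the height is still $\eta_0e^{-o(\lambda)}>\lambda^2h$, so the iteration continues. This contradiction proves (a).

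(b) Suppose that $f(X)>\ell/2$ on $I_0$. Cut $I_0$ at the successive first times at which $f(X)$ has dropped by a further $\eta_0$. By the bound just proved, $f(X)$ oscillates by at most $2\eta_0$ on each piece $I$.

Let $\ell_I$ be the initial value of $f(X)$ on $I$. Apply (7) with $p=X_{\min I}$ and the vector $e$ of Lemma 4. This gives

$$|I|\le3\ell_I^{-\vartheta}\Lambda\sqrt{2\eta_0|I|}+C\lambda\Lambda^2(\eta_0/\ell)|I|.$$

The last coefficient tends to zero, so $|I|\le C\Lambda^2\eta_0\ell_I^{-2\vartheta}$. The levels $\ell_I$ are $\eta_0$ apart and exceed $\ell/2$. Summing gives $t/2\le C\Lambda^2\ell^{1-2\vartheta}=o(t)$, a contradiction. ∎

**Convergence Analysis.** We now apply these estimates to the three-player recursion.

**Theorem 1 (Convergence at Degenerate Equilibria).** *Let $(\omega^*,y^*)$ be a TSE, let $\tau>\tau^*$, and consider either version of (1). There is $\varepsilon^*>0$, depending only on the game and $\tau$, with the following property.*

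*Suppose that Assumption 1 holds and $\lim_k\alpha_k/\beta_k<\varepsilon^*$. Then there are $\kappa>0$ and a neighborhood $\mathcal U$ of $(\omega^*,Y^*)$ such that, for every sufficiently large $k_0$, on the event $(\omega_{k_0},Y_{k_0})\in\mathcal U$, the following hold with $\mathcal F_{k_0}$-conditional probability at least $1-k_0^{-2}$.*

- *(i) The iterates converge to a single point $(\omega_\infty,Y_\infty)$. The pair $(\omega_\infty,y_\infty)$ is a TSE with $\Phi(\omega_\infty)=\Phi(\omega^*)$.*
- *(ii) With $\bar t_k=\sum_{j\le k}\alpha_j$,*

$$|(\omega_k,Y_k)-(\omega_\infty,Y_\infty)|=O(\bar t_k^{-\kappa/3}),\qquad\Phi(\omega_k)-\Phi(\omega^*)=O(\bar t_k^{-1-\kappa}).$$

*In particular, (i) and (ii) hold almost surely on the event that the iterates visit $\mathcal U$ infinitely often.*

*Proof.* Let $\varepsilon_k=\alpha_k/\beta_k$. We take $\varepsilon^*\le1$ and $k_0$ so large that $\varepsilon_k\le\varepsilon^*$ for $k\ge k_0$. Put $\mu_k=1$ if $m=0$, and $\mu_k=\varepsilon_k$ if $m>0$. In both cases $\alpha_k\le\alpha_k/\mu_k\le\beta_k$. The symbol $\Delta$ denotes a forward difference.

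We choose constants in this order: a radius $\rho$ and $\varepsilon^*$, then small exponents $\kappa$ and $\nu$, then a large $t_0$, and finally $k_0$. The symbol $o(1)$ refers to $k_0\to\infty$, uniformly in $k\ge k_0$.

*Step 1: coordinates.* By Lemma 2, at points of $\mathcal M$ near the equilibrium, $\ker\nabla_Yg$ is the tangent space of the fiber and $\operatorname{Im}\nabla_Yg$ is a complement to it. Parametrize $\mathcal M$ by $x=(x^1,x^2)\in\mathbb R^{d}$, where $d=n+m'$, $x^1=\omega-\omega^*$, and $x=0$ at the equilibrium. Write

$$Y=Y_0(x)+N(x)z,$$

where $(\omega,Y_0(x))\in\mathcal M$ and the columns of $N(x)$ form a smooth basis of $\operatorname{Im}\nabla_Yg$. After subtracting a linear function of $x^1$ from $x^2$, we may assume that $\partial x^2/\partial\omega=0$ at the equilibrium, with $Y$ held fixed. We regard $\Phi$ as a function of $x$ and normalize $\Phi(0)=0$.

In the coordinates $(x,z)$, the field $(0,g)$ has $x^1$-component zero, $x^2$-component $O(|z|^2)$, and $z$-component $A(x)z+O(|z|^2)$. The eigenvalues of $A(0)$ have positive real part. On $\{z=0\}$, the field $(D,0)$ is linear in $\nabla\Phi$.

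Let $E_k=|z_k|^2+k^{2\nu}\beta_k$. Whenever $|x_k|,|z_k|\le\rho$ and $|\xi_k|\le k^\nu$, Taylor expansion gives

$$\Delta x_k=-\alpha_k(Q\nabla\Phi+Bz_k)+\frac{\alpha_k}{\mu_k}\big(U_k\xi_k+O(E_k)\big),\tag{8}$$

$$\Delta z_k=-\beta_kAz_k-\alpha_k(R\nabla\Phi+B'z_k)+\beta_k\big(U'_k\xi_k+O(E_k)\big).\tag{9}$$

Here $\nabla\Phi$ and the smooth matrices $A,Q,B,R,B'$ are evaluated at $x_k$. The matrices $U_k,U_k'$ are bounded and $\mathcal F_k$-measurable. Since $\Phi$ does not depend on $x^2$, we may take

$$Q=\begin{pmatrix}\mathrm{Id}&0\\ \partial x^2/\partial\omega&\mathrm{Id}\end{pmatrix},\qquad\text{so that } Q(0)=\mathrm{Id}.$$

*Step 2: decoupling.* We remove the terms linear in $z$ from (8) by a transformation of Chang's type [3]. By the implicit function theorem, the matrix equation

$$TA=\varepsilon\big(B-TB'+(Q-TR)\nabla^2\Phi\,T\big)\tag{10}$$

has a smooth solution $T(\varepsilon,x)$ near $(0,0)$ with $T(0,x)=0$. Thus $T$ and its $x$-derivatives are $O(\varepsilon)$.

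Put $T_k=T(\varepsilon_k,x_k)$ and $\bar x_k=x_k-T_kz_k$. Then

$$\Delta\bar x_k=\Delta x_k-T_k\Delta z_k-\partial_xT[\Delta x_k]z_k+O(\alpha_kE_k+|\Delta\varepsilon_k|).$$

Substitute (8), (9) and $\nabla\Phi(x_k)=\nabla\Phi(\bar x_k)+\nabla^2\Phi(x_k)T_kz_k+O(|z_k|^2)$. By (10), the drift of $\Delta x_k-T_k\Delta z_k$ equals $-\alpha_k(Q-T_kR)\nabla\Phi(\bar x_k)$, up to $O(\alpha_kE_k/\mu_k)$. By (8), the term $\partial_xT[\Delta x_k]z_k$ is a noise term of the same form as in (8), plus $O(\alpha_k|\nabla\Phi||z_k|+\alpha_kE_k/\mu_k)$. Evaluating $Q-TR$ at $\bar x_k$ instead of $x_k$ adds an error of the same order.

By (E3), we can write $\Phi=f\circ\varphi$, where $f\ge0$ is analytic, $\varphi(0)=0$ and $\varphi'(0)=\mathrm{Id}$. Put $X_k=\varphi(\bar x_k)$. One more Taylor expansion gives

$$\Delta X_k=-\alpha_kP(\varepsilon_k,X_k)\nabla f(X_k)+\frac{\alpha_k}{\mu_k}U''_k\xi_k+O\Big(\frac{\alpha_kE_k}{\mu_k}+\alpha_k|\nabla\Phi(x_k)|^2+|\Delta\varepsilon_k|\Big).\tag{11}$$

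Here $U_k''$ is bounded and $\mathcal F_k$-measurable. The matrix $P(\varepsilon,X)$ is $\varphi'(Q-TR)\varphi'^\top$, evaluated at $\varphi^{-1}(X)$. It is smooth, and $P(0,0)=\mathrm{Id}$.

Let $\mathcal B$ be the closed ball of radius $\rho/2$ about $0$. For small $\rho$ and $\varepsilon^*$, we have $\|P-\mathrm{Id}\|\le1/2$ on $[0,\varepsilon^*]\times\mathcal B$. Since $f\ge0$ on a fixed larger ball, we also have $|\nabla f|^2\le Cf$ on $\mathcal B$. The constants so far do not grow when $\rho$ and $\varepsilon^*$ shrink.

*Step 3: the clock and the noise.* Put

$$t_k=t_0+\sum_{j=k_0}^{k-1}\alpha_j,\qquad w_k=t_k^{-(1+\kappa)/2}.$$

Then $t_k\le t_0+O(k^{1-a}\log k)$. By Assumption 1(b), $k^{1-a}\beta_k/\mu_k$ is a constant times a negative power of $k$. The quantity $k^{1-a}|\Delta\varepsilon_k|/\alpha_k$ is zero if $a=b$, and is $O(k^{b-a})$ otherwise. We can therefore choose $\kappa$ as in Lemma 7, and $\nu>0$, so small that

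$$k^{2\nu}\beta_k/\mu_k+|\Delta\varepsilon_k|/\alpha_k\le o(1)\,t_k^{-1-2\kappa}.\tag{12}$$

Let $\Psi_{k,i}=\prod_{l=i+1}^k(\mathrm{Id}-\beta_lA(0))$. For some $c_1>0$ and large $k_0$, we have $\|\Psi_{k,i}\|\le C\exp(-2c_1\sum_{l=i+1}^k\beta_l)$. Call a positive sequence $(q_i)$ *slow* if $q_i\le e^{c_1\beta_i}q_{i+1}$ for all $i\geq k_0$. Comparison with an exponential integral shows that every slow sequence satisfies

$$\sum_{i=k_0}^k\beta_i\|\Psi_{k,i}\|^jq_i^j\le Cq_{k+1}^j\qquad(j=1,2).\tag{13}$$

The sequences $w_k$, $\sqrt{\mu_k}\,w_k$ and $k^{-\nu}\sqrt{\mu_k}\,w_k$ are slow. Indeed, their logarithms decrease in one step by at most $(a-b+\nu)/k+\beta_k/t_0$. For large $t_0$ and $k_0$, this is at most $c_1\beta_k$. When $b=1$, we use here that $a=b$ and take $\nu\le c_1\bar\beta/2$.

For the next display, replace $\xi_k$ by zero whenever the iterate is outside $\{|x|,|z|\le\rho\}$. Consider the following inequalities, for all $k\ge k_0$ and $k<j\le2k$:

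$$\begin{gathered}|\xi_k|\le k^\nu,\qquad\Big|\sum_{i=k_0}^k\beta_i\Psi_{k,i}U_i'\xi_i\Big|\le k^\nu\Big(\sum_{i=k_0}^k\beta_i^2\|\Psi_{k,i}\|^2\Big)^{1/2},\\ \Big|\sum_{i=k}^{j-1}\frac{\alpha_i}{\mu_i}U_i''\xi_i\Big|\le k^\nu\Big(\sum_{i=k}^{j-1}\frac{\alpha_i^2}{\mu_i^2}\Big)^{1/2}.\end{gathered}\tag{14}$$

By the Burkholder, Minkowski and Markov inequalities, each fails with conditional probability at most $C_qk^{-q\nu}$, for every $q\ge2$. There are $k+2$ inequalities for each $k$. Taking $q$ and then $k_0$ large, they all hold with probability at least $1-k_0^{-2}$. We work on this event from now on.

We have $\alpha_i/\mu_i^2\le\beta_i/\mu_i$, and $k^{2\nu}\beta_k/\mu_k$ decays as a power of $k$. Summing the last inequality of (14) over dyadic blocks and using (12) gives

$$\Big|\sum_{i=k}^{j-1}\frac{\alpha_i}{\mu_i}U_i''\xi_i\Big|\le\sqrt{t_k^{-1-2\kappa}(t_j-t_k)}\qquad\text{for all }j>k\ge k_0.\tag{15}$$

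*Step 4: the actors track their solution set.* Let $\mathcal U=\{|x|+|z|<t_0^{-1-\kappa}\}$, which does not depend on $k_0$. Define the slow sequences

$$\chi_k=w_{k_0}\exp\Big(-c_1\sum_{l=k_0}^{k-1}\beta_l\Big)\le w_k,\qquad\bar z_k=\sqrt{\mu_k}\,w_k+\chi_k\le2w_k.$$

We prove by induction on $l$ that

$$|z_l|\le\bar z_l,\qquad f(X_l)\le w_l^2,\qquad|X_l|\le\rho/4.\tag{16}$$

For large $t_0$, this holds at $l=k_0$. Suppose it holds for all $l\le k$. Then (8), (9) and (11) apply to these indices, and $|\nabla\Phi(x_l)|\le Cw_l$.

Since $\varepsilon_l\le\sqrt{\varepsilon^*\mu_l}$, equations (9) and (12) give

$$z_{l+1}=(\mathrm{Id}-\beta_lA(0))z_l+\beta_lU_l'\xi_l+\beta_l\,O\big((\rho+\sqrt{\varepsilon^*}+o(1))\bar z_l\big).$$

By (12), we also have $\beta_i\le o(1)(i^{-\nu}\sqrt{\mu_i}\,w_i)^2$. Unroll the recursion, and apply (13) and (14). The result is

$$|z_{k+1}|\le C\big(w_{k_0}+\rho+\sqrt{\varepsilon^*}+o(1)\big)\bar z_{k+1}.$$

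This constant $C$ depends only on the game and $\tau$. Choosing $\rho$ and $\varepsilon^*$ small, and then $t_0$ and $k_0$ large, gives $|z_{k+1}|\le\bar z_{k+1}$.

*Step 5: the slow variables form $h$-paths.* For $l\le k$, the remainder in (11) is at most $C\alpha_lw_l^2+C\beta_l\chi_l^2$. Split it into two vectors with these respective bounds, and call the second one $\varsigma_l$. Put

$$\tilde X_l=X_l+\sum_{j=l}^k\varsigma_j\qquad(k_0\le l\le k+1).$$

Then $\tilde X_{k+1}=X_{k+1}$ and $|\tilde X_l-X_l|\le C\chi_l^2\le Cw_l^2$. Consequently,

$$\Delta\tilde X_l=-\alpha_lP(\varepsilon_l,\tilde X_l)\nabla f(\tilde X_l)+\frac{\alpha_l}{\mu_l}U_l''\xi_l+O(\alpha_lw_l^2).$$

Interpolate $\tilde X_l$ and $\varepsilon_l$ linearly between the times $t_l$, obtaining $\tilde X(\cdot)$ and $\varepsilon(\cdot)$. Put $P_r=P(\varepsilon(r),\tilde X(r))$. By (12), $|\Delta\tilde X_l|+|\Delta\varepsilon_l|\le w_l^2$. So replacing the drift by its integral over one step costs $O(\alpha_lw_l^2)$. For large $t_0$, the interpolated path lies in $\mathcal B\cap\{f\le c_0\}$.

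Let $t_0\le t\le t_{k+1}$ and $I_t=[\max(t_0,t/2),t]$. Linear interpolation preserves (15) up to a constant. Hence, for $s\le u$ in $I_t$,

$$\Big|\tilde X(u)-\tilde X(s)+\int_s^uP_r\nabla f(\tilde X(r))\,dr\Big|\le Ct^{-1-\kappa}(u-s)+C\sqrt{t^{-1-2\kappa}(u-s)}\le C\sqrt{t^{-1-2\kappa}(u-s)}.$$

Also $|\varepsilon(u)-\varepsilon(s)|\le Ct^{-1-2\kappa}(u-s)$. For large $t_0$, it follows that $\tilde X$ is an $h$-path on $I_t$ with $h=t^{-1-3\kappa/2}$, where $C_0$ is a Lipschitz constant of $P$.

We claim that $f(\tilde X(t))\le t^{-1-\kappa}$. If $t\le2t_0$, this follows from Lemma 7(a), because $f(\tilde X(t_0))\le Cw_{k_0}^4\le\frac12(2t_0)^{-1-\kappa}$. If $t>2t_0$, it follows from parts (b) and (a) of that lemma.

Lemma 7(c) now gives $\operatorname{diam}\tilde X(I_t)\le t^{-\kappa/3}$. Summing over dyadic time intervals, we obtain

$$|X_{k+1}-X_l|\le C_\kappa t_l^{-\kappa/3}\qquad(k_0\le l\le k).\tag{17}$$

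Thus $f(X_{k+1})\le w_{k+1}^2$ and, for large $t_0$, $|X_{k+1}|\le\rho/4$. This completes the induction.

*Step 6: conclusion.* By (16) and (17), $z_k\to0$ and $X_k$ converges to a zero of $f$. The limit lies on $\mathcal M$ and locally minimizes $\Phi$. For small $\rho$, it lies in the neighborhood of Definition 1, so it is a TSE. The rates follow from (16) and (17), since $t_k\sim\bar t_k$, $|x_k-\bar x_k|\le Cw_k$ and $|\nabla\Phi(x_k)|\le Cw_k$. The last assertion follows by applying the Borel–Cantelli lemma over $k_0$. ∎

**Remark 1.** Probability one from a fixed initialization is not attainable under this kind of noise. Take $L=\cos\omega$, $J=(\psi^2-\theta^2)/2$ and Gaussian noise. The iterates have full support after one step. By Theorem 1, every local minimizer of $\cos$ is then their limit with positive probability. The almost-sure statement of [22, Theorem 2] must therefore also be read conditionally.

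## 5 Safety Synthesis with Overparameterized Networks

On a fixed finite replay buffer, the losses depend on the actors only through finitely many outputs $\pi(y)=(\pi^u(\theta),\pi^d(\psi))$. Write $L=\tilde L(\omega,\pi(y))$ and $J=\tilde J(\omega,\pi(y))$, with $\pi$ smooth. For the safety objectives of [22], the functions $\tilde L$ and $\tilde J$ are analytic if, for example, the action sets are finite, the action probabilities are positive, the critic has analytic activations, and the minimum in the Bellman target is replaced by a soft minimum.

**Corollary 1.** *Suppose that $\tilde L$ and $\tilde J$ are analytic and that $\pi'(y^*)$ is onto. Suppose that $\pi(y^*)$ is a strict local minimax point of $\tilde J(\omega^*,\cdot)$, in the second-order sense, with local response map $\tilde r$. If $\omega^*$ is any local minimizer of $\tilde L(\omega,\tilde r(\omega))$, then Theorem 1 applies at $(\omega^*,y^*)$ with $m=\dim y-\dim\pi$.*

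*Proof.* Locally, $\mathcal R=\{\pi(y)=\tilde r(\omega)\}$. On this set, $H=\pi'^\top\tilde H\pi'$, where $\tilde H$ is the invertible Hessian of $\tilde J$ in the outputs. This gives (E1). The Jacobian $\pi'$ is block diagonal and onto. Hence $J_{\psi\psi}\succeq0$, $\ker J_{\psi\psi}=\ker(\pi^d)'\subseteq\ker J_{\theta\psi}$, and $S=(\pi^u)'^\top\tilde S(\pi^u)'\preceq0$, where $\tilde S$ is the Schur complement for $\tilde H$. This gives (E2). The analytic implicit function theorem gives (E3). ∎

If either actor has more parameters than outputs, then $m>0$ and none of these equilibria is a DSE.

## 6 Examples: Sharpness of the Thresholds

**Proposition 1 (Necessity of Assumption 1(b)).** *Let the learning rates satisfy Assumption 1(a). In each of the following cases there are a polynomial game with a TSE and bounded martingale noise for which both versions of (1) almost surely fail to converge, from every initialization and starting index:*

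- *(a) $m=0$ and $a+b\le1$;*
- *(b) $m>0$ and $b\le1/2$.*

*Proof.* (a) Take $L=\omega\theta^2$ and $J=(\psi^2-\theta^2)/2$. Then $\Phi\equiv0$, and every point $(\omega,0,0)$ is a TSE with $m=0$. Let the controller's noise consist of independent fair signs $\xi_k$, and let all other noise vanish. Since $J_{\omega y}=0$, both versions give

$$\omega_{k+1}=\omega_k-\alpha_k\theta_k^2,\qquad\theta_{k+1}=(1-\beta_k)\theta_k-\beta_k\xi_k.$$

The sequence $\theta_k$ is bounded. Squaring its recursion and multiplying by $\varepsilon_k=\alpha_k/\beta_k$ gives

$$\alpha_k\beta_k\le2\alpha_k\theta_k^2+\varepsilon_k(\theta_{k+1}^2-\theta_k^2)+2\alpha_k(1-\beta_k)\theta_k\xi_k.$$

The middle terms have bounded partial sums, because $\varepsilon_k$ is nonincreasing. On the event $\sum\alpha_k\theta_k^2<\infty$, the last terms form a martingale with finite predictable quadratic variation, so their sum converges almost surely. Since $\sum\alpha_k\beta_k=\infty$, that event is null. Hence $\omega_k\to-\infty$ almost surely.

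(b) Take $L=\omega^2$ and the same $J$. Give the controller $m$ additional coordinates that enter neither loss, and let their noise consist of independent fair signs. Each performs a random walk with steps $\pm\beta_k$. Since $\sum\beta_k^2=\infty$, the three-series theorem shows that this walk almost surely does not converge. ∎

In (a), the critic's gradient is noiseless and its rates may be square summable. The failure is caused entirely by the actors' fluctuations acting on the critic.

## 7 Limitations and Future Work

Theorem 1 is local, and we do not compute the exponent $\kappa$. Its assumptions on smoothness, noise moments and the form of the schedule are stronger than those of [22]. As in that work, the losses are fixed and the noise is a martingale difference sequence, so Markovian sampling and changing buffers are not covered.

The critic's loss may be arbitrarily degenerate, but the actors' solutions must form a manifold on whose fibers that loss is constant. More singular actor responses, and nonsmooth networks, remain to be treated.

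## 8 Conclusions

Stackelberg–minimax learning converges locally without isolated equilibria, without a vanishing learning-rate ratio, and without matrix inversion. Among power-law schedules, the exact requirement is $\sum\alpha_k\beta_k<\infty$ when the actors' solution is isolated, and $\sum\beta_k^2<\infty$ when it is not.

## References

1. Arbel, M., Mairal, J.: Non-convex bilevel games with critical point selection maps. NeurIPS (2022)
2. Chae, J., Kim, K., Kim, D.: Two-timescale extragradient for finding local minimax points. arXiv:2305.16242
3. Chang, K.W.: Singular perturbations of a general boundary value problem. SIAM J. Math. Anal. 3 (1972)
4. Chzhen, E., Schechtman, S.: On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060
5. Dagréou, M., Ablin, P., Vaiter, S., Moreau, T.: A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS (2022)
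6. Dereich, S., Kassing, S.: Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385
7. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
8. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84 (1996)
9. Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. 28 (2018). arXiv:1801.00325
10. Fiez, T., Chasnov, B., Ratliff, L.: Implicit learning dynamics in Stackelberg games. ICML (2020)
11. Fiez, T., Ratliff, L.: Local convergence analysis of gradient descent ascent with finite timescale separation. ICLR (2021)
12. Huang, Y., Wu, Z., Ma, S., Ling, Q.: Single-timescale multi-sequence stochastic approximation without fixed point smoothness. arXiv:2410.13743
13. Jin, C., Netrapalli, P., Jordan, M.I.: What is local optimality in nonconvex-nonconcave minimax optimization? ICML (2020)
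14. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48 (1998)
15. Lai, L., Song, M.: On the diameter of subgradient sequences in o-minimal structures. Preprint (2025)
16. Li, H., Farnia, F., Das, S., Jadbabaie, A.: On convergence of gradient descent ascent: a tight local analysis. arXiv:2207.00957
17. Masiha, S., Shen, Z., Kiyavash, N., He, N.: Select-then-differentiate: solving bilevel optimization with manifold lower-level solution sets. arXiv:2605.09209
18. Miller, C.: Expansions of the real field with power functions. Ann. Pure Appl. Logic 68 (1994)
19. Parusiński, A.: Lipschitz stratification of subanalytic sets. Ann. Sci. École Norm. Sup. 27 (1994)
20. Shen, H., Chen, T.: A single-timescale analysis for stochastic approximation with multiple coupled sequences. NeurIPS (2022)
21. Tadić, V.B.: Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. Stochastic Process. Appl. 125 (2015)
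22. Wang, J., Hu, H., Nguyen, D.P., Fisac, J.F.: MAGICS: Adversarial RL with minimax actors guided by implicit critic Stackelberg for convergent neural synthesis of robot safety. arXiv:2409.13867
23. Young, L.C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. 67 (1936)
24. Zheng, L., Fiez, T., Alumbaugh, Z., Chasnov, B., Ratliff, L.: Stackelberg actor-critic: game-theoretic reinforcement learning algorithms. AAAI (2022)
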